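# A Short Proof of the Error Rate for Aggregation Queries with Expensive Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

ABae, due to Kang, Guibas, Bailis, Hashimoto, Sun, and Zaharia, estimates an average over the records that satisfy an expensive predicate. It draws $N_1$ pilot samples per stratum and uses them to allocate $N_2$ more. Its main theorem bounds the mean squared error by $O(N_1^{-1}+N_2^{-1}+N_1^{1/2}N_2^{-3/2})$, with high probability over the pilot. The existing proof tracks the estimated allocation and the number of matching records in each stratum.

We give a short, elementary proof that tracks neither. The output of ABae is a ratio of sums of averages, and each average contains at least $N_1$ draws. This gives an error of $O(1/N_1)$ under any allocation, with or without replacement. For the variant that does not reuse pilot values, a brief additional argument gives $O(1/N_1+1/N_2)$. The constants are explicit, and no relation between $N_1$ and $N_2$ is required.

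## 1 Introduction

Many queries over images, video, and text filter records with a neural network or a human labeler. For example, an ecologist with a large archive of camera-trap images might ask:

```sql
SELECT AVG(temperature) FROM images
WHERE contains_lynx(image)
```

Labeling the whole archive is too costly, so the answer must be estimated from a sample. ABae [1] does this by stratifying the data with a cheap proxy, drawing a pilot sample, and using the pilot to divide the remaining budget among the strata.

The main theorem of [1] states that, with high probability over Stage 1 (the pilot) and in expectation over Stage 2, the estimate $\hat\mu$ of the true answer $\mu$ satisfies

$$
\mathbb E\big[(\hat\mu-\mu)^2\big]\le O\!\left(\frac1{N_1}+\frac1{N_2}+\frac{\sqrt{N_1}}{\sqrt{N_2}}\cdot\frac1{N_2}\right). \tag{1}
$$

In particular, if $N_1=N_2$, the mean squared error (MSE) is $O(1/N)$ in the total budget $N$.

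Unfortunately, the only proof we know of is long. It appears in a technical report [2] with nine lemmas and more than a hundred numbered formulas. It bounds the errors of the estimated positive rates, weights, standard deviations, and allocation, and then applies tail bounds to the number of matching records in Stage 2. It assumes $N_2=\omega(N_1^{3/4})$, treats a variant without sample reuse, and reaches ABae itself through a corollary.

Our proof avoids these steps by averaging over *all* draws, with non-matching records counted as zeros. Once the pilot is fixed, these averages have deterministic sample sizes of at least $N_1$. A single random denominator remains, which Chebyshev's inequality controls.

This paper provides:

1. A direct proof of (1) for ABae, in the stronger form $O(1/N_1)$ (Section 4.3).
2. A proof of (1), without its third term, for the variant analyzed in [2] (Section 4.4).
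3. An extension of the first proof to sampling without replacement, which the pseudocode of [1] specifies (Section 4.5).

## 2 Overview and Query Formalism

**Target setting.** The dataset is divided into $K$ strata of equal size. A draw from stratum $k$ reveals a *label* $O\in\{0,1\}$, which equals 1 with probability $p_k$. A draw with $O=1$ is *positive*. It also reveals a *value* $X$, with mean $\mu_k$ and variance $\sigma_k^2$. As in the analysis of [1, 2], draws are independent, and identically distributed within each stratum, except in Section 4.5.

**Query formalism.** Let $p=\sum_k p_k$, and let $\rho=p/K$ be the fraction of the dataset that satisfies the predicate. The query answer is $\mu=\sum_k p_k\mu_k/p$. In [1], $p$ and $\mu$ are written $p_{\rm all}$ and $\mu_{\rm all}$.

## 3 Algorithm Description

We recall the two stages and then the two forms of the final estimate. The mean of an empty sample is taken to be 0, as is the sample variance of fewer than two values.

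**Stage 1.** Draw $N_1$ records from each stratum. Let $\tilde p_k$ be the fraction that are positive. Let $\tilde\mu_k$ and $\tilde\sigma_k^2$ be the mean and the unbiased sample variance of their values.

**Stage 2.** Draw $m_k=\lfloor N_2\hat T_k\rfloor$ further records from stratum $k$, where

$$
\hat T_k=\frac{\sqrt{\tilde p_k}\,\tilde\sigma_k}{\sum_j\sqrt{\tilde p_j}\,\tilde\sigma_j}.
$$

If the denominator vanishes, any allocation may be used. Our proofs are unchanged if $m_k$ is rounded up, as it is in [2]. The total budget is $N=KN_1+N_2$.

**Final estimate.** Given per-stratum estimates $\hat p_k$ and $\hat\mu_k$, put $\hat p=\sum_k\hat p_k$. Return $\hat\mu=\sum_k\hat p_k\hat\mu_k/\hat p$, or 0 if $\hat p=0$.

- *With sample reuse* (ABae, Algorithm 1 of [1]), $\hat p_k$ and $\hat\mu_k$ are the positive rate and the mean value among all $N_1+m_k$ draws.
- *Without sample reuse* (the variant in the proof of [2]), $\hat p_k=\tilde p_k$, and $\hat\mu_k$ is the mean of the Stage 2 values alone.

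## 4 Theoretical Analysis

We first state the assumptions and the theorem. We then give the proof for ABae, followed by the arguments for the variant without reuse and for sampling without replacement.

### 4.1 Notation and Preliminaries

**Notation.** We write $\Delta=\hat\mu-\mu$. Expectation, probability, and variance over Stage 2, with the pilot fixed, are denoted $\mathbb E_2$, $\mathbb P_2$, and $\operatorname{Var}_2$. The corresponding norm is $\|Y\|=(\mathbb E_2Y^2)^{1/2}$.

For a draw from stratum $k$, let $Z=X-\mu_k$ if the draw is positive and $Z=0$ otherwise. For a function $h$ of a draw, we use three averages:

| Symbol | Description |
|---|---|
| $A_k(h)$ | Expectation of $h$ in stratum $k$ |
| $\tilde A_k(h)$ | Average of $h$ over the $N_1$ pilot draws |
| $\hat A_k(h)$ | Average of $h$ over all $N_1+m_k$ draws |

Thus $A_k(O)=p_k$, $A_k(Z)=0$, and $A_k(Z^2)=p_k\sigma_k^2$.

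**Assumptions.** We use the assumptions of [1]: the values are sub-Gaussian, each $\sigma_k$ is nonzero, and $p$ is bounded below by a positive constant. Individual $p_k$ may be arbitrarily small. A stratum with $p_k=0$ may be assigned the value distribution of any other stratum.

By sub-Gaussianity, there is a constant $M$ such that, in every stratum,

$$
|\mu_k|\le M,\qquad \mathbb E\exp\!\big((X-\mu_k)^2/M^2\big)\le2. \tag{2}
$$

We set $\kappa=M/\min_k\sigma_k$.

### 4.2 Error Rate of ABae

**Theorem 1.** *Let $N_1,N_2\ge1$, let $\delta\in(0,1)$, and put $L=\ln(10K/\delta)$. If $N_1\ge128L/\rho^2$, the following hold with probability at least $1-\delta$ over Stage 1.*

*(a) With sample reuse, and for any sample sizes $m_k\ge0$ determined by the pilot,*

$$
\mathbb E_2\Delta^2\le\frac{500M^2L}{\rho^2N_1}.
$$

*(b) Without sample reuse, and with the allocation of Section 3,*

$$
\mathbb E_2\Delta^2\le\frac{M^2}{\rho^2}\left(\frac{1400\kappa^4L}{N_1}+\frac{15\kappa K}{N_2}\right).
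$$

*If instead $N_1<128L/\rho^2$, both estimators satisfy $\mathbb E_2\Delta^2\le1152M^2L^2/(\rho^2N_1)$ with probability at least $1-\delta$.*

Theorem 1 implies (1) for both estimators and all $N_1,N_2$, uniformly in the $p_k$. If $N_1=N_2$, then $N=(K+1)N_1$, so every bound is $O(1/N)$.

### 4.3 Proof with Sample Reuse

Dividing all values by $M$, we assume $M=1$ in the proofs. Then $|\mu|\le1$ and $|\mu_k-\mu|\le2$. Jensen's inequality applied to (2) gives $\sigma_k^2\le\ln2<1$.

Put $\varepsilon=\sqrt{8L/N_1}$. The condition $N_1\ge128L/\rho^2$ is equivalent to $\varepsilon\le\rho/4$, that is, to $K\varepsilon\le p/4$.

We need a routine concentration bound for the pilot, and a crude error bound that holds however few records match.

**Lemma 2.** *With probability at least $1-8Ke^{-L}\ge1-\delta$, the following hold for every $k$:*

1. $|\tilde\mu_k-\mu_k|\le\sqrt L$.
2. *If $\varepsilon\le1$, then $|\tilde A_k(h)-A_k(h)|\le\varepsilon$ for each $h\in\{O,Z,Z^2\}$.*

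*Proof.* For the first claim, condition on the pilot labels. If stratum $k$ has no positive draw, then $|\tilde\mu_k-\mu_k|=|\mu_k|\le1\le\sqrt L$. Otherwise, (2) and the convexity of $e^{x^2}$ give $\mathbb E\exp((\tilde\mu_k-\mu_k)^2)\le2$. By Markov's inequality, the claim fails with probability at most $2e^{-L}$.

The second claim is a Chernoff bound. Each $h$ satisfies $\mathbb Ee^{|h|}\le3$, by (2) and $|Z|\le Z^2+1/4$. For $|\lambda|\le1$, the power series gives $e^{\lambda h}\le1+\lambda h+\lambda^2(e^{|h|}-1)$, so

$$
\mathbb E\,e^{\lambda(h-A_k(h))}\le e^{2\lambda^2}.
$$

Taking $\lambda=\pm\varepsilon/4$ bounds the failure probability for each $h$ by $2e^{-N_1\varepsilon^2/8}=2e^{-L}$. A union bound completes the proof. ∎

From now on, we fix a pilot with these properties. The $m_k$ are then constants.

**Lemma 3.** *For either estimator, $\mathbb E_2[\Delta^2\mid\text{Stage 2 labels}]\le9L$.*

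*Proof.* Given the labels, $\hat\mu$ is a convex combination, with fixed weights, of 0, the pilot means $\tilde\mu_k$, and the Stage 2 values. Their conditional root mean square distances from $\mu$ are at most $1$, $\sqrt L+2$, and $\sigma_k+2$, respectively. Each is at most $3\sqrt L$, so the triangle inequality gives the claim. ∎

If $N_1<128L/\rho^2$, then $9L\le1152L^2/(\rho^2N_1)$, which proves the last statement of Theorem 1. We therefore assume $\varepsilon\le\rho/4\le1/4$.

Since $\sum_kp_k(\mu_k-\mu)=0$, both estimators satisfy the following identity, even when $\hat p=0$:

$$
\hat p\,\Delta=\sum_k\hat p_k(\hat\mu_k-\mu_k)+\sum_k(\hat p_k-p_k)(\mu_k-\mu). \tag{3}
$$

*Proof of Theorem 1(a).* With sample reuse, the random terms on the right of (3) are plain averages:

$$
\hat p_k(\hat\mu_k-\mu_k)=\hat A_k(Z),\qquad \hat p_k=\hat A_k(O).
$$

For $h\in\{O,Z\}$, the average $\hat A_k(h)$ combines the fixed pilot with $m_k$ fresh draws, each of mean $A_k(h)$ and variance at most 1. Hence, whatever $m_k$ is,

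$$
\big|\mathbb E_2\hat A_k(h)-A_k(h)\big|\le\varepsilon,\qquad
\operatorname{Var}_2\hat A_k(h)\le\frac1{N_1}. \tag{4}
$$

It follows that $\|\hat A_k(h)-A_k(h)\|\le\sqrt{\varepsilon^2+1/N_1}\le3\sqrt{L/N_1}$. The triangle inequality in (3) then gives

$$
\|\hat p\,\Delta\|\le9K\sqrt{L/N_1}.
$$

By (4) and the independence of the strata in Stage 2, $\hat p$ has mean at least $p-K\varepsilon\ge3p/4$ and variance at most $K/N_1$. Chebyshev's inequality gives

$$
\mathbb P_2(\hat p<p/2)\le\frac{16K}{p^2N_1}\le\frac{16}{\rho^2N_1}.
$$

The event $\{\hat p<p/2\}$ depends only on the labels, so Lemma 3 applies on it. Therefore

$$
\mathbb E_2\Delta^2\le\frac4{p^2}\|\hat p\,\Delta\|^2+9L\,\mathbb P_2(\hat p<p/2)\le\frac{(324+144)L}{\rho^2N_1}.\qquad∎
$$

This completes the proof of (1) for ABae.

### 4.4 Proof without Sample Reuse

When the pilot values are discarded, the allocation matters, because a stratum may receive no Stage 2 draws. However, we need it only up to a constant factor, and only where $p_k$ exceeds a multiple of $\varepsilon$. Lemma 2 is already strong enough for this.

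*Proof of Theorem 1(b).* Let $e_k=\|\hat\mu_k-\mu_k\|$, and let $B\sim\operatorname{Bin}(m_k,p_k)$ count the Stage 2 positives in stratum $k$. Given $B$, the MSE of $\hat\mu_k$ is $\sigma_k^2/B$ if $B\ge1$ and $\mu_k^2$ if $B=0$. Hence $e_k\le1$. For $p_k>0$, the identity $\frac1{b+1}\binom mb=\frac1{m+1}\binom{m+1}{b+1}$ also gives

$$
e_k^2\le\mathbb E_2\frac2{B+1}\le\frac2{(m_k+1)p_k}. \tag{5}
$$

Next, let $s_k=\tilde p_k\tilde\sigma_k^2$, so that $\hat T_k=\sqrt{s_k}/\sum_j\sqrt{s_j}$. If the pilot has $b\ge2$ positives in stratum $k$, then

$$
s_k=\frac b{b-1}\left(\tilde A_k(Z^2)-\frac{\tilde A_k(Z)^2}{\tilde p_k}\right).
$$

If $b=1$, both $s_k$ and the expression in parentheses vanish. If $b=0$, then $s_k=0$. In all cases, $s_k\le2\tilde A_k(Z^2)\le2(\ln2+1/4)<2$. We distinguish two kinds of strata.

- If $p_k\sigma_k^2<4\varepsilon$, then $p_ke_k\le p_k\le4\kappa^2\varepsilon$.
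- If $p_k\sigma_k^2\ge4\varepsilon$, then $\tilde p_k\ge p_k-\varepsilon\ge\varepsilon$, so $s_k\ge(p_k\sigma_k^2-\varepsilon)-\varepsilon\ge p_k\sigma_k^2/2$. Thus $m_k+1\ge N_2\hat T_k\ge N_2\sigma_k\sqrt{p_k}/(2K)$, and (5) gives $p_ke_k\le2\sqrt{\kappa K/N_2}$.

Finally, $\hat p_k=\tilde p_k$ is a constant within $\varepsilon$ of $p_k$, and so $\hat p\ge3p/4$. Using (3), $e_k\le1$, and $\kappa\ge1$,

$$
\frac{3p}4\|\Delta\|\le\sum_k(p_ke_k+3\varepsilon)\le K\Big(7\kappa^2\varepsilon+2\sqrt{\kappa K/N_2}\Big).
$$

Squaring and applying $(x+y)^2\le2x^2+2y^2$ gives (b). ∎

### 4.5 Sampling without Replacement

Suppose each stratum has $n$ records, with $N_1+m_k\le n$. We interpret $p_k$, $\mu_k$, and (2) with respect to the uniform distribution on the stratum.

**Proposition 4.** *The bounds of Theorem 1 for the estimator with sample reuse hold, with the same constants, when no record is drawn twice.*

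*Proof.* Independence within a stratum was used in Lemma 2, Lemma 3, and (4). We check each.

*Lemma 2.* The first claim uses only that each positive draw is uniform on the stratum's positives, given the labels. This remains true. For the second, we use Hoeffding's comparison theorem [3, Theorem 4]. It states that if $S$ and $S'$ are sums of equally many uniform draws from a finite population, without and with replacement respectively, then $\mathbb E\phi(S)\le\mathbb E\phi(S')$ for every continuous convex $\phi$. Taking $\phi(x)=e^{\lambda x}$ preserves the Chernoff bound.

*Lemma 3.* Let $Q_k$ be the average of $(X-\mu_k)^2$ over the positives that the pilot missed, or 0 if there are none. Given the pilot labels, these records form a uniformly random subset of the positives, of fixed size. By convexity, $\mathbb Ee^{Q_k}\le2$. We may therefore also require $Q_k\le L$ for all $k$, at a total failure probability of at most $10Ke^{-L}=\delta$. Given the pilot and the Stage 2 labels, each Stage 2 value is uniform on the missed positives. Its root mean square distance from $\mu$ is at most $\sqrt L+2\le3\sqrt L$, as required.

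*Equation (4).* The case $m_k=0$ is immediate. Otherwise, put $r=n-N_1\ge m_k$, and center $h$ so that $A_k(h)=0$. Over the $r$ remaining records, $h$ has sum $-N_1\tilde A_k(h)$ and sum of squares at most $n$. Draws without replacement have nonpositive covariances, so

$$
\mathbb E_2\hat A_k(h)=\frac{N_1(1-m_k/r)}{N_1+m_k}\,\tilde A_k(h),\qquad
\operatorname{Var}_2\hat A_k(h)\le\frac{m_k\,n/r}{(N_1+m_k)^2}.
$$

The mean is at most $\varepsilon$ in absolute value. The variance is at most $1/N_1$ because $m_k/(N_1+m_k)\le r/n$. ∎

### 4.6 Discussion

**Failure probability.** The constant in (1) must depend on $\delta$, and the logarithmic dependence in Theorem 1(a) cannot be improved. Take $K=1$, $p_1=1$, standard normal values, and $N_1=N_2\ge2$. Then $\mathbb E_2\Delta^2=(G^2+1)/(4N_1)$, where $G=\sqrt{N_1}\,\tilde\mu_1$ is standard normal. The $(1-\delta)$-quantile of $G^2$ is asymptotic to $2\ln(1/\delta)$ as $\delta\to0$.

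**Unconditional error.** Theorem 1 bounds every quantile of $\mathbb E_2\Delta^2$, and $L^2$ is integrable over $\delta\in(0,1)$. The same rates therefore hold in expectation over both stages.

**Role of the allocation.** Part (a) holds for any allocation and needs no lower bound on the $\sigma_k$. The allocation of ABae thus affects only the constant in the $O(1/N)$ rate, and neither (1) nor Theorem 1 identifies the best constant. In part (b), a condition on the $\sigma_k$ is necessary. If one stratum has a constant nonzero value while the others vary, it receives no Stage 2 draws and its mean is estimated as 0.

## 5 Related Work

**Analyses of ABae.** The algorithm and the bound (1) are due to Kang et al. [1], and their proof [2] is the closest work to ours. We follow it in fixing a good pilot and then averaging over Stage 2. Section 4.4 also borrows its division of strata into rare and common ones. That proof cuts at $p_k$ of order $1/N_1$. We cut at order $N_1^{-1/2}$, where additive estimates suffice, and Section 4.3 needs no cut. Russo et al. [4] carry the approach of [2] over to streams.

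**Surveying and ratio estimation.** With sample reuse, $\hat\mu$ is the combined ratio estimator of survey sampling, and (3) is its classical linearization [5, Chapter 6]. Treating a small denominator as a separate event is also a standard device. The binomial moment in (5) appears in Chao and Strawderman [6].

**Adaptive and defensive sampling.** The idea that a fixed share of samples protects against a poor allocation is known as defensive sampling [7], and it is used explicitly in [4]. In part (a), the reused pilot plays this role. Lin, Ham, and Bojinov [8] use a martingale maximal inequality to bound the MSE of an adaptively sampled mean in terms of a minimum sample size. Equation (4) is an elementary two-stage counterpart of that bound. Carpentier, Munos, and Antos [9] study the finer problem of matching the optimal allocation, without predicates.

## 6 Conclusion

The error rate of ABae follows from a Chernoff bound on the pilot, the mean and variance of a pooled average, and Chebyshev's inequality for one denominator. The variant without reuse needs, in addition, only a constant-factor bound on the allocation. In both cases, the term $N_1^{1/2}N_2^{-3/2}$ and the growth condition on $N_2$ can be dropped.
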